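\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cps}{C_{\mathrm{ps}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binomial Channel: On the Information That Fewer Trials Cannot See}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input distributions with the same first $m$ moments induce the same output on a binomial channel with $m$ trials. This work asks how much information $C(n,m)$ a choice among such inputs can deliver through a binomial channel with $n>m$ trials. The answer has two parts, separated by a threshold at $m\asymp\sqrt n$.

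The first part shows that $C(n,m)=\frac12\log\frac{2\pi n}{\rme m^2}+o(1)$ when $1\ll m\ll\sqrt n$. In this range the same expression gives the capacity of the binomial wiretap channel under exactly zero leakage.

The second part determines $C(n,m)$ for all $\sqrt n\le m<n$, up to a factor polynomial in $m^2/n$. It does the same for the largest Hellinger distance between binomial mixtures with $m$ matching moments. In particular, $-\log C(n,m)\sim\frac{2\pi}{\pi+4}\frac{m^2}{n}$ when $\sqrt n\ll m\ll n$, and $C(n,n-1)=(2\rme^{2G/\pi})^{-n}n^{O(1)}$, where $G$ is Catalan's constant. Inputs with the moments of Jeffreys' prior are asymptotically optimal in the first range, but they lose an exponential factor when $m$ is proportional to $n$.
\end{abstract}

\section{Introduction}

Let $1\le m<n$, and let an input $X\in[0,1]$ be observed through two binomial channels:
\begin{equation}
P_{Y|X}(y|x)=\binom ny x^y(1-x)^{n-y},\qquad P_{Z|X}(z|x)=\binom mz x^z(1-x)^{m-z}.
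\end{equation}
We call two input distributions \emph{$m$-equivalent} if they induce the same law of $Z$, that is, if their first $m$ moments agree.

For Zieder, Favano, Barletta and Dytso \cite{ZFBD}, equivalent inputs are the obstacle to proving that the capacity-achieving distribution is unique. Here we view them as a resource. How much can be communicated to $Y$ by choosing among inputs that $Z$ cannot tell apart? The quantity in question is
\begin{equation}\label{eq:def}
C(n,m)=\sup\left\{I(U;Y):\ U\to X\to(Y,Z),\ U\text{ independent of }Z\right\},
\end{equation}
where the supremum is over the joint law of $(U,X)$. Without the independence constraint, \eqref{eq:def} is the ordinary capacity $C(n)$. As an example, the point mass at $\frac12$ and the uniform law on $\{0,1\}$ are $1$-equivalent. With two trials they form a Z-channel, so $C(2,1)\ge\log\frac54$.

We study two related quantities along with \eqref{eq:def}.
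\begin{itemize}
\item $\sfH^2(n,m)$ is the largest squared Hellinger distance between the laws of $Y$ induced by two $m$-equivalent inputs. Consider two populations of coins that look identical under $m$ tosses per coin. For the most favorable such pair, the number of coins needed to distinguish them with $n$ tosses per coin is of order $1/\sfH^2(n,m)$.
\item $\Cps(n,m)$ is the \emph{perfect-secrecy capacity}. It is the largest rate at which block codes with stochastic encoders can be decoded reliably from $(Y_1,\ldots,Y_L)$, while the law of $(Z_1,\ldots,Z_L)$ is exactly the same for every message.
\end{itemize}
All three quantities are non-increasing in $m$.

\subsection{Literature Review}

The expansion $C(n)=\frac12\log\frac{\pi n}{2\rme}+o(1)$ is due to Xie and Barron \cite{XB}. It is attained by Jeffreys' prior, which here is the arcsine law. Non-asymptotic bounds are given in \cite{ZFBD} and in its extended version \cite{FBZBD}. The latter also expands the $\chi^2$-divergence from the arcsine output in the Chebyshev moments of the input, which controls \eqref{eq:def} within the equivalence class of the arcsine law.

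For a fixed law of $X$, problems of the form \eqref{eq:def} are studied under the name of perfect privacy \cite{CMM,RG}. Wyner's secrecy capacity \cite{Wyner} differs from $\Cps$ in that the leakage need only vanish asymptotically.

Moment matching is a standard source of statistical lower bounds; see \cite{WY}, and \cite{VKVK} for populations of coins. The closest earlier results concern the total variation distance $\mathsf{TV}$ between symmetric distributions with equal low-order marginals. By \cite[Thm.~1.2]{BMTW}, the outputs of $m$-equivalent inputs satisfy $\mathsf{TV}\le O(n^{3/2})\rme^{-m^2/(1156n)}$, so the scale $\sqrt n$ is already visible there. Bounds that are tight up to polynomial factors for $m=n-1$ appear in \cite{W21}, and further bounds based on Hahn polynomials appear in \cite{W26}.

Even exact knowledge of $\mathsf{TV}$ does not answer our question, because the squared Hellinger distance can have any order between $\mathsf{TV}^2$ and $\mathsf{TV}$. For $m=n-1$, Chebyshev's theorem on monic polynomials shows that the largest $\mathsf{TV}$ is $2^{1-n}$. This leaves the whole range from $4^{-n}$ to $2^{-n}$ open, and we show that neither end is correct. For Gaussian mixtures, moment-matched pairs were used to separate the two distances in \cite{JG}. We know of no earlier determination of the exponent of $C(n,m)$ or $\sfH^2(n,m)$.

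Our proofs draw on several classical ideas: weighted polynomial approximation \cite{ST}, the placement of zeros at the integer values of a conjugate function as in Beurling--Malliavin theory \cite{MNH}, the invariance of Cauchy laws \cite{Letac}, and Clark measures \cite{Clark}. Evaluating the binomial kernel off the real axis to bound its high frequencies is also the method of \cite{BMTW}, where no weight is needed.

\subsection{Outline and Contributions}

Sec.~\ref{sec:prelim} collects the tools. Chief among them is a reflection inequality (Lemma~\ref{lem:reflect}), which reduces every output symbol to the central one. Sec.~\ref{sec:below} finds $C(n,m)$ and $\Cps(n,m)$ up to an additive constant for all $m$, and up to $o(1)$ for $1\ll m\ll\sqrt n$. Sec.~\ref{sec:above} contains the main result, Theorem~\ref{thm:above}, which gives the exact exponent of $C(n,m)$ and $\sfH^2(n,m)$ for $m\ge\sqrt n$. In that range the exponent of $\Cps(n,m)$ is determined only within a factor of two. Three technical proofs are deferred to the appendices.

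\subsection{Notation}

Information is measured in nats. We write $D(P\|Q)$ for relative entropy and $d(\tau\|x)$ for its binary version, and we set
\begin{equation}
\sfH^2(P,Q)=\sum_y\left(\sqrt{P(y)}-\sqrt{Q(y)}\right)^2,\qquad \Delta(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},
\end{equation}
so that $\sfH^2\le\Delta\le2\sfH^2$. The letter $c$ denotes a positive absolute constant that may change at each occurrence, and $A\asymp B$ means $A/c\le B\le cA$. We put $a^+=\max\{a,0\}$ and $\log^+a=(\log a)^+$. The distance from $\phi$ to $2\pi\bbZ$ is $\|\phi\|$. The random variable $W$ is standard Cauchy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Angular Parametrization}

We write $x=\sin^2(\phi/2)$ and identify an input distribution with an even probability measure on $\bbR/2\pi\bbZ$. Polynomials in $x$ correspond to even trigonometric polynomials of the same degree. Hence two inputs are $m$-equivalent if and only if their difference annihilates all trigonometric polynomials of degree at most $m$.

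The channel law becomes
\begin{equation}\label{eq:by}
b_y(\phi)=\binom ny\sin^{2y}\frac\phi2\,\cos^{2(n-y)}\frac\phi2=B_y\,\rme^{-n\,d(y/n\|x)},
\end{equation}
where $B_y=b_y(\phi_y)$ and $\phi_y=2\arcsin\sqrt{y/n}$. Relative entropy dominates the R\'enyi divergence of order $\frac12$, so for $\theta,\phi\in[0,\pi]$
\begin{equation}\label{eq:bhatt}
d\left(\sin^2\tfrac\theta2\,\big\|\,\sin^2\tfrac\phi2\right)\ge-2\log\cos\frac{\theta-\phi}2\ge\frac{(\theta-\phi)^2}4 .
\end{equation}

\subsection{A Dual Bound}

In the dual bound used in \cite{ZFBD}, the auxiliary output law does not depend on $x$. For our problem it may depend on $x$ polynomially.

\begin{lemma}\label{lem:dual}
Let $R=(R_0,\ldots,R_n)$ consist of polynomials of degree at most $m$ that are non-negative on $[0,1]$ and sum to one. Then
\begin{equation}
\tfrac14\sfH^2(n,m)\le C(n,m)\le\Cps(n,m)\le\sup_{x\in[0,1]}D\left(P_{Y|X}(\cdot|x)\,\|\,R(x)\right).
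\end{equation}
\end{lemma}
\begin{proof}
Let a fair bit $U$ select one of two equivalent inputs with outputs $P$ and $Q$. The inequality $(1+v)\log(1+v)+(1-v)\log(1-v)\ge v^2$ gives $I(U;Y)\ge\frac14\Delta(P,Q)$, which proves the first bound.

By quantization, $U$ in \eqref{eq:def} may be taken finite. An ordinary code for the channel $U\to Y$, with $X$ drawn afresh at each use, leaks nothing. This proves the second bound.

Now take any perfectly secret code of length $L$ with message $U$. The law of $Z^L$ given $U=u$ determines the conditional mean of every polynomial in $X^L$ of degree at most $m$ in each coordinate. Passing $P_{X^L|U=u}$ through $R^{\otimes L}$ therefore gives a law $\bar R$ that does not depend on $u$. By convexity,
\begin{equation}
I(U;Y^L)\le\max_uD(P_{Y^L|U=u}\|\bar R)\le L\sup_xD\left(P_{Y|X}(\cdot|x)\|R(x)\right),
\end{equation}
and Fano's inequality completes the proof.
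\end{proof}

To construct such $R$, divide $[0,\pi]$ into the intervals $I_y=\{\theta:\ y\le(n+1)\sin^2(\theta/2)\le y+1\}$. The interval $I_y$ contains $\phi_y$, and its length is $\int_y^{y+1}(t(n+1-t))^{-1/2}\rmd t\le c/\sqrt n$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\frac{B_y}{\sqrt{n/(2\pi)}\,|I_y|}\asymp1,\quad\text{and this ratio tends to $1$ as }\min\{y,n-y\}\to\infty .
\end{equation}
For an even non-negative trigonometric polynomial $K$ with mean one, define
\begin{equation}
R^K_y(\phi)=\frac1{2\pi}\int_{I_y}\big(K(\phi-\theta)+K(\phi+\theta)\big)\,\rmd\theta .
\end{equation}
These are non-negative polynomials in $x$ of degree at most $\deg K$, and they sum to one.

Let $K_j(t)$ be $|\sum_{l=0}^{j-1}(1-1/j)^l\rme^{\rmi lt}|^2$, normalized to have mean one. It has degree $j-1$ and non-negative Fourier coefficients. Summing the geometric series gives
\begin{equation}\label{eq:Kj}
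K_j(t)\asymp\frac j{1+j^2\|t\|^2}.
\end{equation}

\begin{lemma}\label{lem:env}
Let $\omega_y(\phi)=B_y/\big(1+n(\|\phi\|-\phi_y)^2\big)$. For $1\le j\le\lceil\sqrt n\rceil$,
\begin{equation}
b_y\le4\,\omega_y\le c\,\frac{\sqrt n}j\,R_y^{K_j}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:by} and \eqref{eq:bhatt}. For $\phi\in[0,\pi]$ and $\theta\in I_y$ we have $1+j^2(\phi-\theta)^2\le c(1+n(\phi-\phi_y)^2)$. The second inequality then follows from \eqref{eq:stirling} and \eqref{eq:Kj}.
\end{proof}

\subsection{The Exponent}

For $s\ge0$ and $0<\alpha\le1$, define
\begin{align}
\Gamma(s)&=\frac2\pi\int_0^{\pi/4}\log\left(1+\tanh^2s\,\tan^2\theta\right)\rmd\theta,\qquad \Psi(s)=2\log\cosh s+\Gamma(s),\\
\sfE(\alpha)&=\sup_{s>0}\ \{2\alpha s-\Psi(s)\}.\label{eq:E}
\end{align}
If $\Gamma$ is omitted, the supremum equals $\sfE_0(\alpha)=(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)$.

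\begin{lemma}\label{lem:E}
The exponent has the following properties.
\begin{enumerate}
\item[(a)] For $\alpha<1$, the supremum in \eqref{eq:E} is attained at a point $s=s(\alpha)$ with $\Psi'(s)=2\alpha$ and $\frac23\alpha\le\tanh s\le\alpha$.
\item[(b)] $\frac{2\pi}{\pi+4}\alpha^2\le\sfE(\alpha)<\sfE_0(\alpha)\le\min\{2\alpha^2,-\log\cos\frac{\pi\alpha}2\}$, and $\sfE(\alpha)=\frac{2\pi}{\pi+4}\alpha^2+O(\alpha^4)$.
\item[(c)] $\sfE(1)=2\log2-\Gamma(\infty)=\log2+\frac{2G}\pi$, and $0\le n\sfE(1)-n\sfE(m/n)\le2(n-m)\log n+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\kappa=\tanh s$, differentiation gives $0\le\Gamma'(s)\le\kappa(1-\kappa^2)$. Hence $2\kappa\le\Psi'(s)\le\min\{3\kappa,2\}$, which proves (a).

Next, $\Psi(s)\le(\frac12+\frac2\pi)s^2$, with equality up to $O(s^4)$. This gives the lower bound and the expansion in (b). We have $\sfE<\sfE_0$ because $\Gamma$ is increasing and positive on $(0,\infty)$. The remaining bounds follow from $\sfE_0(\alpha)=\sum_{j\ge1}\frac{\alpha^{2j}}{j(2j-1)}\le-\log(1-\alpha^2)$ and $\cos\frac{\pi\alpha}2\le1-\alpha^2$.

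For (c), the function $2s-\Psi(s)$ increases to $2\log2-\Gamma(\infty)$, and $\int_0^{\pi/4}\log\cos\theta\,\rmd\theta=\frac G2-\frac\pi4\log2$. The last inequality follows by taking $s=\log n$ in \eqref{eq:E}.
\end{proof}

\subsection{Potential Theoretic Preliminaries}

For $\tau\in[0,1]$ and $\ell\ge0$, consider the weight
\begin{equation}\label{eq:V}
V(\phi)=\big(\ell-d(\tau\|x)\big)^+,\qquad x=\sin^2(\phi/2).
\end{equation}
It is a Lipschitz function of $x$, so its Fourier coefficients $\hat V_j$ are summable. They are real because $V$ is even. For $\zeta=\psi+\rmi s$ with $s\ge0$, put
\begin{equation}
\cV(\zeta)=\hat V_0+2\sum_{j\ge1}\hat V_j\rme^{\rmi j\zeta},\qquad \tilde V(\zeta)=\re\cV(\zeta)=\bbE[V(\psi+sW)],\qquad x_\zeta=\frac12\left(1-\frac{\cos\psi}{\cosh s}\right).
\end{equation}
Since $|\sin^2(\zeta/2)|=x_\zeta\cosh s$ and $|\cos^2(\zeta/2)|=(1-x_\zeta)\cosh s$, we have
\begin{equation}\label{eq:bcomplex}
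|b_y(\zeta)|=B_y\,(\cosh s)^n\,\rme^{-n\,d(y/n\|x_\zeta)}.
\end{equation}

\begin{lemma}\label{lem:reflect}
For $s>0$ and $\kappa=\tanh s$,
\begin{align}
\tilde V(\zeta)&\ge\bbE\left[\left(\ell-d(\tau\|x_\zeta)-\tfrac12\log(1+\kappa^2W^2)\right)^+\right]\label{eq:refl1}\\
&\ge\tfrac12\big(\ell-d(\tau\|x_\zeta)-\Gamma(s)\big).\label{eq:refl2}
\end{align}
Both hold with equality if $\tau=\frac12$, $\psi=\frac\pi2$ and $\ell=\frac12\log(1+\kappa^2)$.
\end{lemma}
\begin{proof}
Say that $\psi+sW$ is Cauchy with parameter $\zeta$. A holomorphic self-map $f$ of the upper half-plane with real boundary values sends this law to the Cauchy law with parameter $f(\zeta)$ \cite{Letac}. This follows from Poisson's formula for $\rme^{\rmi\lambda f}$, $\lambda\ge0$.

Thus $\Xi=\tan((\psi+sW)/2)$ is Cauchy with parameter
\begin{equation}
\xi_0=\tan\frac\zeta2=\frac{\sin\psi+\rmi\sinh s}{\cos\psi+\cosh s},\qquad\text{where}\quad \rho^2:=|\xi_0|^2=\frac{x_\zeta}{1-x_\zeta}.
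\end{equation}
Let $\Xi'=\rho^2/\Xi$. The map $\xi\mapsto-\rho^2/\xi$ sends $\xi_0$ to $-\bar\xi_0$, so $\Xi'$ has the same law as $\Xi$. The map $\xi\mapsto(\xi-\rho^2/\xi)/(1+\rho^2)$ sends $\xi_0$ to $\rmi\kappa$, so $A=(\Xi-\Xi')/(1+\rho^2)$ has the law of $\kappa W$.

As a function of $\xi=\tan(\phi/2)$, the divergence $d(\tau\|x)$ is $e(\xi)=\mathrm{const}-\tau\log\xi^2+\log(1+\xi^2)$. From $\Xi\Xi'=\rho^2$ and $(1+\Xi^2)(1+\Xi'^2)=(1+\rho^2)^2(1+A^2)$, we obtain
\begin{equation}
\tfrac12\big(e(\Xi)+e(\Xi')\big)=d(\tau\|x_\zeta)+\tfrac12\log(1+A^2).
\end{equation}
Convexity of the positive part now gives \eqref{eq:refl1}. Restricting the expectation to the event $|W|\le1$, which has probability $\frac12$, gives \eqref{eq:refl2}.

In the special case we have $\rho=1$ and $e(\Xi)=e(\Xi')$, and the expression inside the positive part is non-negative exactly when $|W|\le1$.
\end{proof}

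Inequality \eqref{eq:refl1} also lets us imitate $\rme^{nV}$ by a polynomial.

\begin{lemma}\label{lem:poly}
Let $1\le p<n$ be an integer and let $0\le\ell\le\sfE(p/n)$. There is a trigonometric polynomial $T$ of degree $p$, with only real zeros, such that for all real $\phi$, all $\delta>0$ and all $\zeta=\psi+\rmi s$ with $s>0$,
\begin{equation}\label{eq:T}
\frac{|T(\phi)|}{|T(\zeta)|}\le\frac{\|\phi-\psi\|^2+s^2+\delta^2}{s\delta}\,\exp\left(p(\delta-s)+n\tilde V(\phi+\rmi\delta)-n\tilde V(\zeta)\right).
\end{equation}
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:poly}.
\end{proof}

\section{Capacity Below the Threshold}\label{sec:below}

For $1\ll m\ll\sqrt n$, invisibility to $m$ trials costs $\log(m/2)+o(1)$ nats of the capacity $C(n)$.

\begin{theorem}\label{thm:below}
For all $1\le m<n$,
\begin{equation}\label{eq:firm}
\log^+\frac{\sqrt n}m-c\le C(n,m)\le\Cps(n,m)\le\log^+\frac{\sqrt n}m+c.
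\end{equation}
If $m\to\infty$ and $m^2/n\to0$, then both $C(n,m)$ and $\Cps(n,m)$ equal
\begin{equation}\label{eq:sharp}
\frac12\log\frac{2\pi n}{\rme m^2}+o(1).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Lemmas~\ref{lem:dual} and~\ref{lem:env}, with $j=\min\{m,\lceil\sqrt n\rceil\}$, give the upper bound in \eqref{eq:firm}.

For \eqref{eq:sharp}, let $F$ be the Fej\'er kernel of degree $m$, which satisfies $F(t)\ge(m+1)(1-m^2t^2/2)$. Let $q(y)\propto2^{-\min\{y,n-y\}}$. Fix $\delta\in(0,\frac12)$ and apply Lemma~\ref{lem:dual} with
\begin{equation}
R=(1-2\delta)R^F+\delta R^{K_m}+\delta q .
\end{equation}
Consider any sequence of inputs $x$, with angles $\phi\in[0,\pi]$. By passing to subsequences, we may assume that $nx(1-x)$ is bounded or tends to infinity.

In the first case the divergence is at most $\bbE[-\log(\delta q(Y))\,|\,X=x]$. This is bounded, whereas \eqref{eq:sharp} tends to infinity.

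In the second case, the central limit theorem shows that $\min\{Y,n-Y\}\to\infty$ in probability and that $2n\,d(Y/n\|x)$ converges in law to $\chi_1^2$. By \eqref{eq:bhatt}, $m|\phi_Y-\phi|\to0$ in probability, so $R^F_Y(\phi)\ge(1-o_P(1))\,m|I_Y|/(2\pi)$. Together with \eqref{eq:by} and \eqref{eq:stirling}, this gives
\begin{equation}
\log\frac{b_Y(\phi)}{R_Y(\phi)}-\log\frac{\sqrt{2\pi n}}m\le-n\,d(Y/n\|x)-\log(1-2\delta)+o_P(1).
\end{equation}
By Lemma~\ref{lem:env}, the left side never exceeds $\log(c/\delta)$. Fatou's lemma then bounds the upper limit of its mean by $-\frac12-\log(1-2\delta)$. Letting $\delta\to0$ proves the upper bound in \eqref{eq:sharp}.

\emph{Lower bounds.} We let $U$ select a quadrature rule for the arcsine law with about $m/2$ nodes. Put $J=\lceil\sqrt m\rceil$, and choose $p\in\{m+1,m+2\}$ with $p+J$ even. For $u\in[0,\frac12]$, let
\begin{equation}
\Theta_u(w)=w^p\left(\frac{w-u}{1-uw}\right)^J,\qquad\Theta_u(\rme^{\rmi\phi})=\rme^{\rmi\vartheta},\qquad\vartheta=p\phi+J\gamma(u,\phi).
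\end{equation}
Here $\gamma(u,0)=0$, $\gamma(u,\pi)=\pi$, and
\begin{equation}
\partial_\phi\gamma=\frac{1-u^2}{|1-u\rme^{\rmi\phi}|^2}\in\left[\tfrac13,3\right],\qquad\partial_u\gamma=\frac{2\sin\phi}{|1-u\rme^{\rmi\phi}|^2}.
\end{equation}
Let $\mu_u$ put mass $1/\partial_\phi\vartheta$ at each of the $p+J$ solutions of $\Theta_u(\rme^{\rmi\phi})=-1$. This is a Clark measure \cite{Clark}, and partial fractions give
\begin{equation}
\int\frac{\rme^{\rmi\phi}+w}{\rme^{\rmi\phi}-w}\,\rmd\mu_u(\phi)=\frac{1-\Theta_u(w)}{1+\Theta_u(w)}=1+O(w^p).
\end{equation}
Hence $\mu_u$ is an even probability measure whose Fourier coefficients of orders $1,\ldots,m$ vanish. It has no atom at $0$ or $\pi$, so the corresponding input has $(p+J)/2$ mass points.

Let $U$ be uniform on $[0,\frac12]$, draw the input from $\mu_U$, and let $\Phi\in(0,\pi)$ be its angle. Then $U$ is independent of $Z$. By a change of variables, $\Phi$ has density
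\begin{equation}
f(\phi)=\frac4J\sum_{u:\ \vartheta\in\pi+2\pi\bbZ}\frac1{\partial_u\gamma(u,\phi)}.
\end{equation}
This is a Riemann sum, with mesh $2\pi/J$ in $\gamma$, for $\frac2\pi\int\rmd\gamma/\partial_u\gamma=\frac1\pi$. As a function of $u$, the summand has supremum and total variation at most $c/\sin\phi$. Therefore $|f(\phi)-\frac1\pi|\le c/(J\sin\phi)$.

Moreover, $f$ vanishes within distance $\pi/(p+3J)$ of $0$ and $\pi$. It follows that $\sup f\le c\sqrt m$ and $\int|f-\frac1\pi|\le c\log(2m)/\sqrt m$. The differential entropy thus satisfies $h(\Phi)\ge\log\pi-c\log^2(2m)/\sqrt m$. Now
\begin{align}
I(U;Y)&\ge I(\Phi;Y)-H(\Phi|U)\\
&\ge h(\Phi)-\frac12\log\left(2\pi\rme\,\bbE[(\phi_Y-\Phi)^2]\right)-\log\frac{p+J}2,\label{eq:ach}
\end{align}
where \eqref{eq:ach} uses the Gaussian bound on $h(\Phi|Y)$.

Chernoff's bound and \eqref{eq:bhatt} give $\bbP[|\phi_Y-\phi|>t\,|\,\Phi=\phi]\le2\rme^{-nt^2/4}$. Hence $n\bbE[(\phi_Y-\phi)^2|\Phi=\phi]\le8$, which proves the lower bound in \eqref{eq:firm}. By the delta method and the same tail bound, this conditional mean tends to $1$ for each fixed $\phi\in(0,\pi)$. When $m\to\infty$ we have $f\to\frac1\pi$ in $L^1$, so $n\bbE[(\phi_Y-\Phi)^2]\to1$, and \eqref{eq:ach} becomes \eqref{eq:sharp}.
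\end{proof}

\section{Capacity Above the Threshold}\label{sec:above}

\begin{theorem}\label{thm:above}
There is an absolute constant $c$ such that, for all $\sqrt n\le m<n$,
\begin{equation}\label{eq:main}
\left|\log C(n,m)+n\,\sfE\!\left(\frac mn\right)\right|\le c\log\left(1+\frac{m^2}n\right).
\end{equation}
The same bound holds with $\sfH^2(n,m)$ in place of $C(n,m)$.
\end{theorem}

Lemma~\ref{lem:E} makes the two ends of this range explicit.

\begin{corollary}
If $m^2/n\to\infty$ and $m/n\to0$, then
\begin{equation}
C(n,m)=\exp\left(-\Big(\frac{2\pi}{\pi+4}+o(1)\Big)\frac{m^2}n\right).
\end{equation}
Moreover, $C(n,n-1)=(2\rme^{2G/\pi})^{-n}\,n^{O(1)}$, where $2\rme^{2G/\pi}=3.583\ldots$. Both statements also hold for $\sfH^2$.
\end{corollary}

Before the proof, we comment on where the exponent comes from.
\begin{itemize}
\item The arcsine class, which served in Theorem~\ref{thm:below}, is no longer optimal. By \cite[Prop.~4]{FBZBD}, the $\chi^2$-divergence from the arcsine output equals $2\sum_{k=1}^n\bbE[\cos k\Phi]^2\binom{2n}{n+k}/\binom{2n}n$. Inputs that are $m$-equivalent to the arcsine law therefore achieve at most $c\sqrt n\,\rme^{-n\sfE_0(m/n)}$, and $\sfE_0>\sfE$.
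\item The gain comes from thinning the inputs near $x=\frac12$ by the factor $\rme^{-nV}$. This makes the central outputs rare, and hence more informative, but it also weakens the signal. The two effects balance when the thinned interval has harmonic measure $\frac12$, which is the origin of the limit $\pi/4$ in $\Gamma$.
\end{itemize}

From now on, $\alpha=m/n$ and $M=m^2/n$, and $M_0$ is a sufficiently large absolute constant. For $M\ge M_0$, we write $A\lesssim B$ if $A\le M^cB$.

\subsection{Upper Bound}

Let $M\ge M_0$, and set
\begin{equation}\label{eq:params}
s=s(\alpha),\qquad k=\lceil1/\alpha\rceil,\qquad p=m-3k,\qquad\epsilon=\rme^{n\Psi(s)-2ps}=\rme^{6ks}\,\rme^{-n\sfE(\alpha)}.
\end{equation}
Here $p\ge1$, since $3k\le6m/M$. By Lemma~\ref{lem:E}(a), $s\le2\alpha$ if $\alpha\le\frac12$, and $s\le\frac12\log(2n)\le\frac12\log(8M)$ otherwise. Hence
\begin{equation}\label{eq:scales}
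\rme^{ks}\lesssim1,\qquad\tfrac23\alpha\le s\lesssim\alpha=\sqrt{M/n},\qquad\epsilon\lesssim\rme^{-n\sfE(\alpha)},\qquad\rme^{-2M}\le\epsilon\le\tfrac12 .
\end{equation}
The next estimate shows that two equivalent inputs differ less on an output that is rare under both.

\begin{prop}\label{prop:weighted}
Let $M\ge M_0$, and let $\sigma$ be an even finite signed measure that annihilates the trigonometric polynomials of degree at most $m$. For every $y$ and every $t\in[\epsilon,1]$,
\begin{equation}
\left|\int b_y\,\rmd\sigma\right|\lesssim\sqrt\epsilon\int\left(\sqrt t\,\omega_y+\frac{b_y}{\sqrt t}\right)\rmd|\sigma|.
\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:weighted}.
\end{proof}

\begin{prop}\label{prop:upper}
If $M\ge M_0$, then $C(n,m)\lesssim\rme^{-n\sfE(\alpha)}$.
\end{prop}
\begin{proof}
Let $\mu,\mu'$ be $m$-equivalent inputs with outputs $P,P'$. Let $R=R^{K_j}$ with $j=\lceil\sqrt n\rceil$. Its degree is at most $m$, so the distribution $\bar R(y)=\int R_y\,\rmd\mu$ depends only on the equivalence class. Proposition~\ref{prop:weighted} and Lemma~\ref{lem:env} give, at every $y$,
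\begin{equation}
|P-P'|\lesssim\sqrt\epsilon\left(\sqrt t\,\bar R+\frac{P+P'}{\sqrt t}\right),\qquad t\in[\epsilon,1].
\end{equation}
If $P+P'\ge\epsilon\bar R$, we choose $t=\min\{1,(P+P')/\bar R\}$ and obtain
\begin{equation}
\frac{(P-P')^2}{P+P'}\lesssim\epsilon\,(\bar R+P+P').
\end{equation}
If $P+P'<\epsilon\bar R$, this bound is trivial. Summing over $y$ gives $\sfH^2(P,P')\le\Delta(P,P')\lesssim\epsilon$.

To pass to relative entropy, let $Q=(1-\epsilon)P'+\epsilon\bar R$. Then $\sfH^2(P,Q)\le2\sfH^2(P,P')+4\epsilon$, and $P\le c\bar R\le cQ/\epsilon$ by Lemma~\ref{lem:env}. The elementary inequality $v\log v-v+1\le c(1+\log^+v)(\sqrt v-1)^2$ yields
\begin{equation}
D(P\|Q)\le c\log(c/\epsilon)\,\sfH^2(P,Q)\lesssim\epsilon .
\end{equation}
For $U$ as in \eqref{eq:def}, take $\mu=P_{X|U=u}$ and $\mu'=P_X$. Then $Q$ does not depend on $u$, so $I(U;Y)\le\bbE[D(P_{Y|U}\|Q)]\lesssim\epsilon$.
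\end{proof}

\subsection{Lower Bound}

Let $h$ be a power series in $\rme^{2\rmi\zeta}$ with real summable coefficients and with $\frac1{2\pi}\int_{-\pi}^\pi|h|\le1$. For an integer $k>m$, define
\begin{equation}\label{eq:pair}
\rmd\mu_\pm=\frac1{2\pi}\Big(|h(\phi)|\pm\re\big(\rme^{\rmi k\phi}h(\phi)\big)\Big)\rmd\phi+\Big(1-\frac1{2\pi}\int_{-\pi}^\pi|h|\Big)\,\rmd\delta_0 .
\end{equation}
These are even probability measures. Their difference has no frequency of absolute value below $k$, so they are $m$-equivalent. We denote their outputs by $P_\pm$.

In this subsection we take $\tau=\frac12$ in \eqref{eq:V}. Then $V(\phi)=(\ell+\log|\sin\phi|)^+$ is $\pi$-periodic, and
\begin{equation}\label{eq:cap}
|\sin\phi|\,\rme^{-V(\phi)}\le\rme^{-\ell}.
\end{equation}

\begin{prop}\label{prop:lower}
For $n\ge2$, we have $\sfH^2(n,n-1)\ge\rme^{-n\sfE(1)}/(cn)$. If $M\ge M_0$, then $\rme^{-n\sfE(\alpha)}\lesssim\sfH^2(n,m)$.
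\end{prop}
\begin{proof}
For the first claim, take $k=n$, $\ell=\frac12\log2$, $h=\rme^{-n\cV}$ and $y=\lfloor n/2\rfloor$. Letting $s\to\infty$ in the equality case of Lemma~\ref{lem:reflect} gives $\hat V_0=\frac12(\ell-\Gamma(\infty))$. The Fourier coefficient of $b_y$ at frequency $-n$ is $\pm\binom ny4^{-n}$, and $b_y\le|\sin\phi|^{n-1}$. Using \eqref{eq:cap}, we get
\begin{equation}
|P_+(y)-P_-(y)|=2\binom ny4^{-n}\rme^{-n\hat V_0},\qquad P_+(y)+P_-(y)\le2\rme^{-(n-1)\ell}.
\end{equation}
Hence $\Delta(P_+,P_-)\ge4^{-n}\rme^{n\Gamma(\infty)}/(cn)$, which is the first claim. By monotonicity and Lemma~\ref{lem:E}(c), it implies the second claim when $n-m<M_0$.

Assume now that $M\ge M_0$ and $n-m\ge M_0$. Choose even integers $k\in\{m+1,m+2\}$ and $N$ with $\alpha^{-2}\le n-N<\alpha^{-2}+2$. Since $\alpha^{-2}=n/M$, we have $N\ge n/2$. Treating $\alpha\le\frac12$ and $\alpha>\frac12$ separately shows that $N-k\ge M_0/4$. Set
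\begin{equation}\label{eq:lowparams}
s=s(k/N),\qquad\kappa=\tanh s,\qquad r=\rme^{-2s},\qquad\ell=\tfrac12\log(1+\kappa^2),
\end{equation}
and use in \eqref{eq:pair} the function
\begin{equation}\label{eq:h}
h(\zeta)=a(\zeta)\,\rme^{-N\cV(\zeta)},\qquad a(\zeta)=\frac{1-r^2}{(1+r\rme^{2\rmi\zeta})^2}.
\end{equation}
This choice is admissible because $V\ge0$ and $|a|$ is a Poisson kernel on the real line.

We distinguish $P_+$ from $P_-$ with the statistic $\chi(y)=2^N\binom{n-N}{y-N/2}\big/\binom ny$. By the binomial theorem, $\sum_y\chi(y)b_y(\phi)=\sin^N\phi$. The ratio of consecutive values shows that $\chi$ is largest at $y=\lfloor n/2\rfloor$, so $0\le\chi\le c\sqrt{n/(n-N)}\le c\sqrt M$. Therefore
\begin{align}
\sum_y\big(P_+(y)+P_-(y)\big)\chi(y)^2&\le c\sqrt M\,\rme^{-N\ell},\label{eq:var}\\
\Big|\sum_y\big(P_+(y)-P_-(y)\big)\chi(y)\Big|&=\frac1\pi\left|\int_{-\pi}^\pi\sin^N\!\phi\ h(\phi)\,\rme^{\rmi k\phi}\,\rmd\phi\right|\ge\frac{\rme^{-N(\sfE(k/N)+\ell)/2}}{c\sqrt M},\label{eq:saddle}
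\end{align}
where \eqref{eq:var} uses \eqref{eq:cap}, and the inequality in \eqref{eq:saddle} is proved in Appendix~\ref{app:saddle}. By the Cauchy--Schwarz inequality, $\Delta(P_+,P_-)\ge\rme^{-N\sfE(k/N)}/(cM^{3/2})$.

It remains to compare the exponents. We have
\begin{equation}
N\sfE(k/N)=2ks-N\Psi(s)\le n\sfE(\alpha)+4s+(n-N)\Psi(s).
\end{equation}
If $k/N\le\frac12$, then $s\le c\alpha$, and the last two terms are bounded. Otherwise $\alpha\ge1/c$, so $n-N\le c$ and $\Psi(s)\le2s\le\log(2n)\le c\log M$. In both cases the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
For $M\ge M_0$, combine Propositions~\ref{prop:upper} and~\ref{prop:lower} with $\sfH^2(n,m)\le4C(n,m)$.

For $1\le M<M_0$ we have $n\sfE(\alpha)\le2M_0$, so it suffices to bound both quantities above and below by positive constants. The upper bound follows from \eqref{eq:firm}. For the lower bound, increase $m$ to $\lceil\sqrt{M_0n}\rceil$ if this is less than $n$. The finitely many remaining $n$ are covered by the first claim of Proposition~\ref{prop:lower}.
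\end{proof}

\subsection{Block Codes}

Coding across channel uses does not move the threshold.

\begin{corollary}\label{cor:ps}
For $\sqrt n\le m<n$,
\begin{equation}\label{eq:ps}
(1+M)^{-c}\,\rme^{-n\sfE(\alpha)}\le\Cps(n,m)\le(1+M)^c\,\rme^{-n\sfE(\alpha)/2}.
\end{equation}
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:above}. For the upper bound, by \eqref{eq:firm} we may assume $M\ge M_0$. Let $R$ be as in the proof of Proposition~\ref{prop:upper}. Proposition~\ref{prop:weighted} with $t=1$ gives $|\int b_y\,\rmd\sigma|\le\eta\int R_y\,\rmd|\sigma|$, with $\eta\lesssim\sqrt\epsilon$.

Since $R_y$ is positive and continuous, the Hahn--Banach theorem provides a polynomial $p_y$ of degree at most $m$ with $|b_y-p_y|\le\eta R_y$. The polynomials $(p_y+\eta R_y)/(1+2\eta)$ are at least $b_y/(1+2\eta)$, and their sum is at most one. Adding the deficit to one of them and applying Lemma~\ref{lem:dual} gives $\Cps(n,m)\le\log(1+2\eta)$.
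\end{proof}

Wyner's secrecy capacity for the same pair of channels is at least $C(n)-C(m)=\frac12\log\frac nm+O(1)$. For $\sqrt n\ll m\ll n$ it therefore tends to infinity, while $\Cps(n,m)$ tends to zero. We do not know the exact exponent of $\Cps(n,m)$ in \eqref{eq:ps}.

\appendices

\section{Construction of the Polynomial in Lemma~\ref{lem:poly}}\label{app:poly}

Let $F(\zeta)=-\rmi p\zeta+n\cV(\zeta)$ and $u=\re F=ps+n\tilde V$. We first show that $\partial_su\ge0$ in the upper half-plane.

With $\kappa=\tanh s$, the density of $\kappa W$ at $v$ is at most $s/(\pi v^2)$. Integration by parts gives
\begin{equation}
\bbE\left[\min\{\ell,\tfrac12\log(1+\kappa^2W^2)\}\right]\le s\int_\bbR\min\{\ell,\tfrac12\log(1+v^2)\}\frac{\rmd v}{\pi v^2}=\frac{2s}\pi\arccos\rme^{-\ell}\le\frac{sp}n,
\end{equation}
where the last step uses $\ell\le\sfE(p/n)\le-\log\cos\frac{\pi p}{2n}$. By \eqref{eq:refl1}, it follows that
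\begin{equation}
\tilde V(\psi+\rmi s)\ge\big(\ell-d(\tau\|x_\zeta)\big)^+-\frac{sp}n .
\end{equation}
Since $x_\zeta=\sin^2(\psi/2)+O(s^2)$ and $V$ is Lipschitz in $x$, we get $u(\psi+\rmi s)-u(\psi)\ge-Ls^2$ for some $L$ independent of $\psi$ and $s$. The function $u(\cdot+\rmi s)-u(\cdot)$ is bounded and harmonic, so this inequality extends to the half-plane. Dividing by $s$ and letting $s\to0$ gives $\partial_su\ge0$.

By the Cauchy--Riemann equations and continuity, $\nu(\phi)=-\im F(\phi)/\pi$ is continuous and non-decreasing on $\bbR$. It satisfies $\nu(\phi+2\pi)=\nu(\phi)+2p$. For $j\in\bbZ$, let $t_j$ be the smallest solution of $\nu=j$, and define
\begin{equation}
T(\zeta)=\prod_{j=1}^{2p}\sin\frac{\zeta-t_j}2,\qquad\Lambda(\zeta)=T(\zeta)\rme^{-F(\zeta)}=\mathrm{const}\cdot\rme^{-n\cV(\zeta)}\prod_{j=1}^{2p}\left(1-\rme^{\rmi(\zeta-t_j)}\right).
\end{equation}
The last expression shows that $\arg\Lambda$ is bounded and harmonic in the upper half-plane. On the real line, $\arg T$ is constant between the points $t_j$ and drops by $\pi$ at each of them. The boundary values of $\arg\Lambda$ are thus $\mathrm{const}+\pi(\nu-\lfloor\nu\rfloor)$, and they lie in an interval of length $\pi$.

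Consequently, $\Lambda$ maps the upper half-plane into a half-plane whose boundary contains $0$. By the Schwarz--Pick lemma, $\log|\Lambda|$ is $1$-Lipschitz for the hyperbolic distance. Writing $\mathsf d$ for the hyperbolic distance between $\phi+\rmi\delta$ and $\zeta$, we obtain
\begin{equation}
\frac{|\Lambda(\phi+\rmi\delta)|}{|\Lambda(\zeta)|}\le\rme^{\mathsf d}\le2\cosh\mathsf d=\frac{(\phi-\psi)^2+s^2+\delta^2}{s\delta}.
\end{equation}
By periodicity, $|\phi-\psi|$ may be replaced by $\|\phi-\psi\|$. Finally, $|T(\phi)|\le|T(\phi+\rmi\delta)|$ holds factor by factor, and \eqref{eq:T} follows.

\section{Proof of the Weighted Estimate in Proposition~\ref{prop:weighted}}\label{app:weighted}

We use the parameters in \eqref{eq:params}. In \eqref{eq:V}, take $\tau=y/n$ and $\ell=-\frac1n\log t$. Since $t\ge\epsilon$, we have $0\le\ell\le\sfE(p/n)\le2\alpha^2$. Let $T$ be given by Lemma~\ref{lem:poly}. Throughout, $\zeta=\psi+\rmi s$.

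\subsection{Regularity of the Weight}

Fix $\phi$ with $\sin\phi\ne0$, and let $\varrho=\min\{\alpha,|\sin\phi|\}$. If $V(\theta)>0$, then $|\|\theta\|-\phi_y|\le2\sqrt\ell$ by \eqref{eq:bhatt}. If also $|\theta-\phi|\le\varrho/2$, Taylor's formula gives
\begin{equation}
|V'(\theta)|=\frac{|\cos\phi_y-\cos\theta|}{|\sin\theta|}\le2\sqrt\ell+\frac{2\ell}{|\sin\theta|}\le\frac{c\alpha^2}\varrho .
\end{equation}
Together with $0\le V\le\ell$, this shows that $n|V(\theta)-V(\phi)|\le cM\sqrt{|\theta-\phi|/\varrho}$ for all real $\theta$. Take $\delta=\varrho/M^2$. Since $\bbE\sqrt{|W|}<\infty$ and $p\delta\le1$, we obtain
\begin{equation}\label{eq:reg}
p\delta+n\tilde V(\phi+\rmi\delta)\le nV(\phi)+c.
\end{equation}

\subsection{Localization}

The trigonometric polynomial $S_\psi(\theta)=T(\theta)\sin(k\theta)K_k(\theta-\psi)^2$ has degree at most $m$. Put $v=1+n\|\phi-\psi\|^2$. We bound its three factors separately:
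\begin{equation}
\frac{|T(\phi)|}{|T(\zeta)|}\lesssim\frac v{ns\varrho}\,\rme^{nV(\phi)-n\tilde V(\zeta)-ps},\qquad\frac{|\sin k\phi|}{|\sin k\zeta|}\le\frac{k\varrho}{\sinh ks}\le\frac\varrho s,\qquad\frac{K_k(\phi-\psi)}{K_k(\rmi s)}\lesssim\frac1v .
\end{equation}
The first bound follows from \eqref{eq:T}, \eqref{eq:scales} and \eqref{eq:reg}. The second uses $k\alpha\ge1$. The third uses $K_k(\rmi s)\ge K_k(0)$, \eqref{eq:Kj} and $k^2\ge n/M$. Since $ns^2\ge1$, we conclude that
\begin{equation}\label{eq:S}
\frac{|S_\psi(\phi)|}{|S_\psi(\zeta)|}\lesssim\frac{\rme^{nV(\phi)-n\tilde V(\zeta)-ps}}{1+n\|\phi-\psi\|^2}.
\end{equation}
When $\sin\phi=0$ the left side vanishes, so \eqref{eq:S} holds for every $\phi$.

\subsection{Contour Representation}

For $\im z>0$ we have $\cot\frac z2=-\rmi(1+2\sum_{j\ge1}\rme^{\rmi jz})$. Since $b_y$ and $\sigma$ are even, termwise integration gives
\begin{align}
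\int b_y\,\rmd\sigma&=\frac\rmi{2\pi}\int_{-\pi}^\pi b_y(\zeta)\int\cot\frac{\zeta-\phi}2\,\rmd\sigma(\phi)\,\rmd\psi\\
&=\frac\rmi{2\pi}\int_{-\pi}^\pi b_y(\zeta)\int\frac{S_\psi(\phi)}{S_\psi(\zeta)}\cot\frac{\zeta-\phi}2\,\rmd\sigma(\phi)\,\rmd\psi,\label{eq:contour}
\end{align}
where \eqref{eq:contour} holds because $(S_\psi(\zeta)-S_\psi(\phi))\cot\frac{\zeta-\phi}2$ is a trigonometric polynomial in $\phi$ of degree at most $m$. The cotangent is bounded in modulus by $\coth(s/2)\le c\sqrt n$.

By \eqref{eq:bcomplex} and \eqref{eq:refl2},
\begin{equation}\label{eq:gain}
|b_y(\zeta)|\,\rme^{-n\tilde V(\zeta)-ps}\le B_y\sqrt{\epsilon t}\ \rme^{-n\,d(\tau\|x_\zeta)/2}.
\end{equation}
The angle of $x_\zeta$ is $\arccos(\cos\psi/\cosh s)$. Its derivative in $s$ has modulus at most one, so it lies within $s$ of $\|\psi\|$. Using \eqref{eq:bhatt}, $ns^2\lesssim1$ and the inequality
\begin{equation}\label{eq:peetre}
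1+(a+b)^2\le2(1+a^2)(1+b^2),
\end{equation}
we see that the last factor in \eqref{eq:gain} is $\lesssim(1+n(\|\psi\|-\phi_y)^2)^{-2}$.

Inserting \eqref{eq:S} and \eqref{eq:gain} into \eqref{eq:contour} now yields
\begin{align}
\left|\int b_y\,\rmd\sigma\right|&\lesssim B_y\sqrt{\epsilon t}\int\rme^{nV(\phi)}\int_{-\pi}^\pi\frac{\sqrt n\,\rmd\psi}{(1+n(\|\psi\|-\phi_y)^2)^2\,(1+n\|\phi-\psi\|^2)}\,\rmd|\sigma|(\phi)\\
&\le c\sqrt{\epsilon t}\int\omega_y\,\rme^{nV}\,\rmd|\sigma|,
\end{align}
where the last step uses \eqref{eq:peetre} again. Finally, $\rme^{nV}=\max\{1,b_y/(tB_y)\}$ and $\omega_y\le B_y$. Hence $\omega_y\rme^{nV}\le\omega_y+b_y/t$, which proves the proposition.

\section{The Saddle-Point Estimate}\label{app:saddle}

We prove the inequality in \eqref{eq:saddle}, with the parameters in \eqref{eq:lowparams} and \eqref{eq:h}. Let
\begin{equation}
g(\zeta)=\log\sin\zeta-\cV(\zeta)+\rmi\frac kN\zeta,\qquad\zeta_0=\frac\pi2+\rmi s,\qquad w=\frac{\cosh s}{\sqrt N},\qquad\eta=\frac w\kappa .
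\end{equation}
By Lemma~\ref{lem:E}(a), $\frac{2k}{3N}\le\kappa\le\frac kN$, and hence $w^2\le1/(N-k)$. It follows that
\begin{equation}\label{eq:eta}
\frac1{cM}\le\eta^2\le\frac{9N^2}{4k^2(N-k)}\le\frac c{M_0}.
\end{equation}
The integrand $a\rme^{Ng}$ is $\pi$-periodic, holomorphic in the upper half-plane and continuous up to the real line. Shifting the contour gives
\begin{equation}\label{eq:shift}
\int_{-\pi}^\pi\sin^N\!\phi\ h(\phi)\,\rme^{\rmi k\phi}\,\rmd\phi=2a(\zeta_0)\,\rme^{Ng(\zeta_0)}\int_{-\pi/2}^{\pi/2}\frac{a(\zeta_0+t)}{a(\zeta_0)}\,\rme^{q(t)}\,\rmd t,
\end{equation}
where $q(t)=N(g(\zeta_0+t)-g(\zeta_0))$.

\subsection{Location of the Saddle Point}

For $\zeta=\psi+\rmi s'$ with $s'>0$, we have $\log|\sin\zeta|=\log\cosh s'-d(\frac12\|x_\zeta)$ and $d(\frac12\|x_\zeta)\ge\cos^2\psi/(2\cosh^2s')$. Lemma~\ref{lem:reflect} therefore gives
\begin{equation}\label{eq:reg_g}
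\re g(\zeta)\le\frac{\Psi(s')-\ell}2-\frac kNs'-\frac{\cos^2\psi}{4\cosh^2s'},
\end{equation}
with equality at $\zeta_0$. In particular,
\begin{equation}\label{eq:qbound}
\re g(\zeta_0)=-\frac{\sfE(k/N)+\ell}2,\qquad\re q(t)\le-\frac{t^2}{\pi^2w^2}\quad\text{for }|t|\le\frac\pi2 .
\end{equation}
The right side of \eqref{eq:reg_g} is stationary at $\zeta_0$, because $\Psi'(s)=2k/N$. The two sides touch there, so $g'(\zeta_0)=0$. Since $\re g$ is symmetric under $\psi\mapsto\pi-\psi$, the value $g''(\zeta_0)$ is real.

\subsection{Evaluation of the Integral}

The weight $V$ is at most $\kappa^2/2$, and within each period it is supported on an interval of length $2\arctan\kappa$. Hence $|\hat V_j|\le c\kappa^3$, and $\hat V_j=0$ for odd $j$. Since $1-r\ge\kappa$, on the line $\im\zeta=s$ we have $|\cV''|\le cr$ and $|\cV'''|\le cr/\kappa$.

For $|t|\le\pi/4$, the second and third derivatives of $\log\sin$ at $\zeta_0+t$ have modulus at most $c/\cosh^2s$. As $r\le1/\cosh^2s$, Taylor's formula gives
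\begin{equation}
\left|q(t)+\lambda\frac{t^2}{w^2}\right|\le c\,\eta\,\frac{|t|^3}{w^3},\qquad|t|\le\frac\pi4,
\end{equation}
for a real number $\lambda\le c$. By \eqref{eq:qbound}, $\lambda\ge\pi^{-2}$.

The amplitude is $a(\zeta_0+t)=(1-r^2)/(1-r^2\rme^{2\rmi t})^2$, and $\kappa\le1-r^2\le4\kappa$. Thus
\begin{equation}
a(\zeta_0)\ge\frac1{4\kappa},\qquad\left|\frac{a(\zeta_0+t)}{a(\zeta_0)}\right|\le1,\qquad\left|\frac{a(\zeta_0+t)}{a(\zeta_0)}-1\right|\le4\eta\frac{|t|}w .
\end{equation}

For $|t|\le\pi/4$ we apply $|\rme^z-\rme^{z'}|\le|z-z'|\max\{|\rme^z|,|\rme^{z'}|\}$. For $|t|>\pi/4$ we use \eqref{eq:qbound} and $w\le\eta$. These bounds show that the last integral in \eqref{eq:shift} equals $w(\sqrt{\pi/\lambda}+O(\eta))$. By \eqref{eq:eta}, its modulus is at least $w/c$ once $M_0$ is large.

The modulus of \eqref{eq:shift} is therefore at least $(\eta/c)\,\rme^{-N(\sfE(k/N)+\ell)/2}$. The lower bound on $\eta$ in \eqref{eq:eta} now gives \eqref{eq:saddle}.

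\end{document}
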